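# Exact and Near-Exact Upper Bounds for Row-Sparse Principal Component Analysis without Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-sparse principal component analysis (PCA) seeks $r$ orthonormal directions in $\mathbb R^d$, supported on $k$ common coordinates, that capture the most variance. Maximizing the variance over a convex relaxation gives an upper (dual) bound. The second-order cone relaxation of Wang and Dey loses a factor of at most $(1+\sqrt r)^2$, and a later semidefinite relaxation loses $O(\log r)$. We remove the dependence of this factor on $r$ in two ways, for every covariance matrix and without semidefinite constraints.

First, we give a relaxation with $O(dr^2)$ three-dimensional cones. Its value is exactly the optimum once the objective is shifted by an easily computed multiple of the identity. Second, we leave the objective unshifted but allow the matrix variable to have extra columns. Using an error-correcting code, we construct a polytope that loses only a factor $1+\epsilon$. For fixed $\epsilon$ its formulation has size $d^{O(1)}k^{O(\log r)}$, and the size is polynomial when $r$ is polylogarithmic in $d$. As in the earlier work, the relaxed problems maximize a convex function, and no polynomial-time algorithm for them is claimed.

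## 1. Introduction

PCA summarizes a data set by a few directions of large variance. These directions are easier to interpret when they all use the same small set of features. Given a covariance matrix $A\in\mathbb R^{d\times d}$, $A\succeq0$, and integers $1\le r\le k\le d$, this leads to the *row-sparse PCA* problem

$$
\mathrm{opt}^{\mathcal F}:=\max_{V\in\mathcal F}\operatorname{Tr}(V^\top AV),\qquad 
\mathcal F:=\{V\in\mathbb R^{d\times r}: V^\top V=I_r,\ \|V\|_0\le k\},\tag{SPCA}
$$

where $\|V\|_0$ counts the nonzero rows. We work in the model-free setting, so $A$ is an arbitrary positive semidefinite matrix.

### 1.1. How much must a relaxation lose?

To certify that a feasible solution is good, one needs an upper bound on $\mathrm{opt}^{\mathcal F}$. Wang and Dey (2020) obtain one in two steps. They replace $\mathcal F$ by a convex set, and they overestimate the objective by a piecewise linear function. The result is a convex integer program. The error of the second step vanishes as the pieces are refined, but the error of the first step remains.

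For a compact set $\mathcal S$ of matrices with $d$ rows, write $\mathrm{opt}^{\mathcal S}:=\max_{W\in\mathcal S}\operatorname{Tr}(W^\top AW)$. Because semidefinite constraints scale poorly, Wang and Dey use the second-order cone representable set

$$
\mathcal C':=\Big\{V:\ \|v_i\|_2\le1,\ \ \|v_i\pm v_{i'}\|_2^2\le2\ (i\ne i'),\ \ \|[V]_j\|_2\le 1,\ \ \textstyle\sum_j\|[V]_j\|_2\le\sqrt{rk}\Big\},
$$

where $v_i$ are the columns and $[V]_j$ the rows of $V$. Their main theorem is

$$
\mathrm{opt}^{\mathcal F}\le\mathrm{opt}^{\mathcal C'}\le(1+\sqrt r)^2\,\mathrm{opt}^{\mathcal F}.\tag{1}
$$

We ask whether a loss that grows with $r$ is the price of avoiding semidefinite constraints. It is not.

**Our Contributions:**

- We give a set with $O(dr^2)$ three-dimensional cones for which the factor in (1) is $(r+2)/3$. The factor becomes **exactly 1** if the objective is written as $\operatorname{Tr}(V^\top(A+\mu I)V)-\mu r$, which changes nothing on $\mathcal F$. A suitable $\mu$ can be read off the diagonal of $A$ (Theorem 1). The resulting integer program has only the piecewise linear error (Proposition 2.2).
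- With no shift, we obtain the factor **$1+\epsilon$** from a polytope of matrices with extra columns. The polytope does not depend on $A$, and for fixed $\epsilon$ its formulation has size $d^{O(1)}k^{O(\log r)}$. At polynomial size, the factor is $1+r/(\log d)^T$ for any fixed $T$ and large $d$ (Theorem 2 and Corollary 2.1).
- We compare these results with the earlier formats. No shift removes the loss of order $r$ from $\mathcal C'$. Moreover, a theorem of Fawzi (2021) implies that, with no shift, a polytope in $\mathbb R^{d\times r}$ containing $\mathcal F$ needs size $\exp(\Omega(r^{1/3}))$ to reach the factor 2 (Proposition 2.3).

### 1.2. Literature Review

Related work falls into three categories.

The first category relaxes the feasible region. Dey, Mazumder, Molinaro and Wang (2017) treat $r=1$, and Wang and Dey (2020) prove (1). The closest later work is by Dey, Molinaro and Wang (2023). They place a semidefinite representable relaxation inside $O(\sqrt{\log r})\cdot\operatorname{conv}(\mathcal F)$, and a second-order cone one inside $2\sqrt r\cdot\operatorname{conv}(\mathcal F)$. In (1), these give the factors $O(\log r)$ and $4r$. Our guarantees, like (1), concern optimal values and are not containments of this kind. For $r=1$ the convex hull itself is known: it is the unit ball of the $k$-support norm (Argyriou et al., 2012).

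The second category reformulates the problem. Exact mixed-integer semidefinite programs are given by Li and Xie (2020) and Bertsimas et al. (2022). We use the fact that the explained variance is a convex function of the support indicator. This appears in d'Aspremont et al. (2008) for $r=1$, and it underlies the formulation of Bertsimas and Kitane (2023) for general $r$. We also use perspective cuts (Frangioni and Gentile, 2006). Adding a squared norm as an exact penalty is classical (Raghavachari, 1969), and Liu et al. (2024) develop it for convex hulls of sets of constant norm. In Theorem 1, a small conic outer approximation takes the place of the convex hull, and a penalty of half the optimal value suffices.

The third category supplies our remaining tools. Four-wise independent signs come from Alon, Babai and Itai (1986), and our fourth-moment computation is of the kind used by Alon, Matias and Szegedy (1999). Theorem 2 combines the following ideas:

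- low-degree extensions (Babai et al., 1991), analyzed one coordinate at a time as in the sum-check protocol (Lund et al., 1992);
- local consistency constraints (Sherali and Adams, 1990; Feldman et al., 2005);
- the encoding of a codeword as a unit vector, as in quantum fingerprinting (Buhrman et al., 2001).

Bellare and Rogaway (1995) embedded proof systems in quadratic programs to prove hardness. We use a code to tighten a relaxation.

### 1.3. Organization

Section 2.1 presents the second-order cone relaxation, and Section 2.2 derives dual bounds from it. Section 2.3 constructs the polytope. Section 2.4 records the limits of the earlier formats. The proofs are in the Appendix.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, let $e_i$ denote a coordinate vector, take logarithms to base 2, and assume $d\ge2$. For a symmetric matrix $M$, $\Lambda_r(M)$ is the sum of its $r$ largest eigenvalues. By Ky Fan's principle, $\mathrm{opt}^{\mathcal F}=\max_{|S|=k}\Lambda_r(A_{S,S})$. Set

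$$
\mathcal Z:=\Big\{z\in[0,1]^d:\sum_jz_j=k\Big\},\qquad \operatorname{def}(V):=r-\|V\|_F^2 .
$$

We call $\operatorname{def}(V)$ the *deficiency* of $V$. It vanishes on $\mathcal F$. The *size* of a formulation is its number of variables and constraints, auxiliary ones included.

## 2. Main Theoretical Results

### 2.1. Second-Order Cone Relaxation for Feasible Region

Let $\mathcal Y_0$ be a list of at most $4r^2$ vectors in $\{\pm1\}^r$ such that, for a uniformly random member, any four or fewer coordinates are independent uniform signs. Such lists are explicit (Alon, Babai and Itai, 1986). Take $r<2^n\le2r$ and distinct nonzero $\alpha_1,\dots,\alpha_r\in\mathbb F_{2^n}$, and list the vectors $y_i=(-1)^{\operatorname{tr}(\beta\alpha_i+\beta'\alpha_i^3)}$ for $\beta,\beta'\in\mathbb F_{2^n}$.

Put $\mathcal Y:=\mathcal Y_0\cup\{e_1,\dots,e_r\}$ and

$$
\mathcal C^*:=\left\{V\in\mathbb R^{d\times r}:\ \exists\, z\in\mathcal Z,\ w\ge0\ \text{ with }
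\begin{array}{ll}
[Vy]_j^2\le z_j\,w_{j,y} & \forall j\in[d],\ y\in\mathcal Y\\[2pt]
\sum_j w_{j,y}\le\|y\|_2^2 & \forall y\in\mathcal Y
\end{array}\right\}.
$$

This description uses $O(dr^2)$ three-dimensional rotated second-order cones. Both of our theorems rest on the following error bound.

**Proposition 2.1.** We have $\mathcal F\subseteq\mathcal C^*$. For every $V\in\mathcal C^*$ and $A\succeq 0$, we have $\operatorname{def}(V)\ge0$ and

$$
\operatorname{Tr}(V^\top AV)\le\Big(1+\min\Big\{\frac{\operatorname{def}(V)}2,\ \frac{r-1}3\Big\}\Big)\,\mathrm{opt}^{\mathcal F}.
$$

Thus a point of $\mathcal C^*$ can exceed the optimum only by having positive deficiency. This suggests charging for deficiency. For $\mu\ge0$, let

$$
\mathrm{opt}^{\mathcal C^*}_\mu:=\max_{V\in\mathcal C^*}\ \operatorname{Tr}\big(V^\top(A+\mu I_d)V\big)-\mu r .
$$

Wang and Dey use the same rewriting with the opposite sign, as a threshold that reduces the number of integer variables. Let $\mu^*$ be half the sum of the $k$ largest diagonal entries of $A$.

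**Theorem 1.** For every $A\succeq0$ and $\mu\ge0$,

$$
\mathrm{opt}^{\mathcal F}\le\mathrm{opt}^{\mathcal C^*}_\mu\le\mathrm{opt}^{\mathcal F}+\frac{r-1}3\max\{\mathrm{opt}^{\mathcal F}-2\mu,\ 0\}.
$$

In particular, $\mathrm{opt}^{\mathcal C^*}\le\frac{r+2}3\,\mathrm{opt}^{\mathcal F}$ and $\mathrm{opt}^{\mathcal C^*}_{\mu^*}=\mathrm{opt}^{\mathcal F}$.

**Remark:** Imposing the constraints of $\mathcal C^*$ for all $y\in\mathbb R^r$ gives the semidefinite constraint $VV^\top\preceq\operatorname{Diag}(z)$. Inequality (3) in the Appendix shows that this set is exact already at $\mu=0$. Theorem 1 achieves exactness with only $O(r^2)$ test vectors.

### 2.2. Upper (Dual) Bounds for SPCA

We now insert $\mathcal C^*$ into the integer program of Wang and Dey. Write $A=\sum_{j=1}^d\lambda_ja_ja_j^\top$ with an orthonormal basis $a_1,\dots,a_d$. Let $\theta_j\le1$ be the Euclidean norm of the $k$ entries of $a_j$ that are largest in absolute value. Let $\psi_j$ be the piecewise linear interpolant of $g\mapsto g^2$ at $2N+1$ equally spaced points of $[-\theta_j,\theta_j]$, endpoints included. It is modeled by special ordered sets of type 2. Define

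$$
\mathrm{ub}:=\max\Big\{\sum_{j=1}^d(\lambda_j+\mu^*)\sum_{i=1}^r\psi_j(a_j^\top v_i)-\mu^*r\ :\ V\in\mathcal C^*,\ |a_j^\top v_i|\le\theta_j\ \ \forall j,i\Big\}.
$$

**Proposition 2.2.** For every $A\succeq0$,

$$
\mathrm{opt}^{\mathcal F}\le\mathrm{ub}\le\mathrm{opt}^{\mathcal F}+\sum_{j=1}^d\frac{r(\lambda_j+\mu^*)\theta_j^2}{4N^2}\le\Big(1+\frac{3dk}{8N^2}\Big)\mathrm{opt}^{\mathcal F}.
$$

The corresponding guarantee of Wang and Dey (2020, Proposition 2.4) tends to $(1+\sqrt r)^2\mathrm{opt}^{\mathcal F}$ as $N\to\infty$. Ours tends to $\mathrm{opt}^{\mathcal F}$.

### 2.3. Linear Relaxation with Extra Columns

We next keep the objective unshifted, as in (1). The objective depends on $V$ only through $VV^\top$. A relaxation therefore only needs to contain, for each $V\in\mathcal F$, some matrix $W$ with $WW^\top=VV^\top$. This $W$ may have more than $r$ columns.

**Theorem 2.** Let $1/d\le\epsilon\le r$ and $K:=16+k\log d$. There is a polytope $\mathcal D$ of matrices with $d$ rows, depending only on $d,k,r,\epsilon$, with the following properties.

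1. It has an explicit linear extended formulation of size $d^{O(1)}(r/\epsilon)^{O(\log K/\log\log K)}$, with absolute implied constants.
2. For every $V\in\mathcal F$ there is $W\in\mathcal D$ with $WW^\top=VV^\top$.
3. For every $A\succeq0$,
$$\mathrm{opt}^{\mathcal F}\le\mathrm{opt}^{\mathcal D}\le(1+\epsilon)\,\mathrm{opt}^{\mathcal F}.$$

**Corollary 2.1.** The polytopes of Theorem 2 achieve:

(a) the factor $1+\epsilon$ with size $d^{O(1+\log(1/\epsilon))}k^{O(\log r)}$, for $1/d\le\epsilon\le1$;

(b) the factor $1+r/(\log d)^T$ with size $d^{O(T)}$, for each fixed $T\ge1$ and all sufficiently large $d$.

In particular, polynomial size gives the factor $1+o(1)$ when $r\le(\log d)^{O(1)}$.

**Intuition:** We encode a rounded copy of $V$ as a codeword $f$. The matrix $W$ has one block of columns for each position $u$ and symbol $s$, and $V$ is placed in the blocks with $s=f(u)$. At a fractional point, block $(u,s)$ holds some matrix scaled by a probability $p_u(s)$, so it enters the objective with weight $p_u(s)^2$. A deficient block must be undecided between different rounded matrices. The code sends different rounded matrices to different blocks at almost every position, so deficient blocks get little weight. The main task is to enforce this through local linear constraints, whose solutions need not be distributions over codewords.

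**Parameters:** Put

$$
B:=\lceil6kr/\epsilon\rceil,\qquad \Omega:=[d]\times\big(\tfrac1B\mathbb Z\cap[-1,1]\big),\qquad b:=\lceil\log|\Omega|\rceil .
$$

A *cell* is a pair $c=(a,i)\in[k]\times[r]$. Giving it the *label* $\omega=(j,t)\in\Omega$ means that the $a$-th selected row is row $j$, and that its $i$-th entry is about $t$. Write $X(\omega):=te_j\in\mathbb R^d$. Fix distinct $b$-bit names for the labels, and let $\mathrm{bit}_\beta(\omega)$ be the $\beta$-th bit of the name of $\omega$.

Let $m$ be the least positive even integer with $m^m\ge krb$. Let $q$ be the least prime with $q\ge2m^2r/\epsilon$. To the pairs $(c,\beta)$ with $\beta\in[b]$, assign distinct points

$$u(c,\beta)\in\{0,\dots,m-1\}^m\subseteq\mathbb F_q^m.$$

A *line* always means an axis-parallel line in $\mathbb F_q^m$. For a line $\ell$, let $R_\ell$ be the set of the $q^m$ functions $\ell\to\mathbb F_q$ that are polynomials of degree less than $m$ in the free coordinate.

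**Base Polytope:** We linearize $\mathcal C^*$ by perspective cuts. Let $\mathcal P$ be the set of $V\in\mathbb R^{d\times r}$ for which there are $z\in\mathcal Z$ and $w\ge0$ with

$$
|V_{ji}|\le z_j,\qquad w_{j,y}\ge2\tau[Vy]_j-\tau^2z_j,\qquad\sum_jw_{j,y}\le\|y\|_2^2
$$

for all $j\in[d]$, $i\in[r]$, $y\in\mathcal Y$ and $\tau\in\frac1B\mathbb Z\cap[-r,r]$.

**Code Constraints:** For cells $c$, labels $\omega$, points $u\in\mathbb F_q^m$, symbols $s\in\mathbb F_q$, lines $\ell$ and functions $g\in R_\ell$, introduce nonnegative variables $\sigma_c(\omega)$, $p_u(s)$, $\pi_{c,u}(\omega,s)$ and $\nu_{c,\ell}(\omega,g)$. Require

$$
\sum_\omega\sigma_c(\omega)=1,\qquad\sum_s\pi_{c,u}(\omega,s)=\sigma_c(\omega),\qquad\sum_\omega\pi_{c,u}(\omega,s)=p_u(s),\tag{L1}
$$

$$
\pi_{c,u}(\omega,s)=\sum_{g\in R_\ell:\ g(u)=s}\nu_{c,\ell}(\omega,g)\quad\text{whenever }u\in\ell,\tag{L2}
$$

$$
\pi_{c,u(c,\beta)}(\omega,s)=0\quad\text{whenever }s\ne\mathrm{bit}_\beta(\omega).\tag{L3}
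$$

**Block Constraints:** For each $(u,s)$, introduce $Y_{u,s}\in\mathbb R^{d\times r}$, and abbreviate

$$M_{u,s}:=\sum_{a,i,\omega}\pi_{(a,i),u}(\omega,s)\,X(\omega)e_i^\top.$$

Require

$$
Y_{u,s}\in p_u(s)\,\mathcal P,\tag{B1}
$$

$$
\sum_{j,i}\big|[Y_{u,s}-M_{u,s}]_{ji}\big|\le\frac{kr}B\,p_u(s),\tag{B2}
$$

$$
\Big(r-\frac{2kr}B\Big)p_u(s)\le\sum_{c,\omega}\|X(\omega)\|_2^2\,\pi_{c,u}(\omega,s)\le r\,p_u(s),\tag{B3}
$$

$$
\sum_{a,t}\pi_{(a,i),u}((j,t),s)\le p_u(s)\quad\forall j\in[d],\ i\in[r].\tag{B4}
$$

Condition (B1) is linear: multiply the constant terms in the description of $\mathcal P$ by $p_u(s)$. When $p_u(s)=0$, the resulting system forces $Y_{u,s}=0$.

Finally, let $\mathcal D$ be the set of all matrices

$$
W=q^{-m/2}\,[\,Y_{u,s}\,]_{u\in\mathbb F_q^m,\ s\in\mathbb F_q}\ \in\ \mathbb R^{d\times rq^{m+1}}
$$

formed by placing side by side the blocks of a solution of (L1)–(L3) and (B1)–(B4). Since $m$ is even, all coefficients are rational.

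### 2.4. Limits of the Earlier Formats

Part (a) below shows that Theorem 1 depends on the new set as well as on the shift. Part (b), a consequence of Fawzi (2021), gives the barrier that Theorem 2 avoids.

**Proposition 2.3.**

(a) Let $r\ge4$, let $k\ge4r$ be divisible by 4, and let $d\ge rk/4+r$. There is a nonzero $A\succeq0$ such that, for every real $\mu$,
$$\max_{V\in\mathcal C'}\operatorname{Tr}(V^\top(A+\mu I_d)V)-\mu r\ \ge\ \tfrac r4\,\mathrm{opt}^{\mathcal F}.$$

(b) Let $r$ be sufficiently large. Suppose a polytope $\mathcal Q\subseteq\mathbb R^{d\times r}$ contains $\mathcal F$ and satisfies $\mathrm{opt}^{\mathcal Q}\le2\,\mathrm{opt}^{\mathcal F}$ for all $A\succeq0$. Then every linear extended formulation of $\mathcal Q$ has size $\exp(\Omega(r^{1/3}))$.

## 3. Conclusion

The factor $(1+\sqrt r)^2$ can be removed without semidefinite constraints. With a shifted objective, a polynomial-size second-order cone relaxation is exact. With the original objective and extra columns, a polytope of quasi-polynomial size loses only $1+\epsilon$ for fixed $\epsilon$.

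The first relaxation has the same order of total cone dimension as $\mathcal C'$. The second is much larger and is of theoretical interest. We have not tested either numerically. We leave open whether, without a shift, polynomial-size linear or second-order cone formulations can reach a constant factor for all $r$.

## Appendix

### A. Proofs for Sections 2.1 and 2.2

**Proof of Proposition 2.1.** For $V\in\mathcal F$, let $z$ be the indicator of a $k$-set containing its nonzero rows, and let $w_{j,y}=[Vy]_j^2$. Since $\|Vy\|_2=\|y\|_2$, all constraints hold. Thus $\mathcal F\subseteq\mathcal C^*$.

Now let $V\in\mathcal C^*$ with witness $(z,w)$, and put $Z=\operatorname{Diag}(z)$. The constraints for $y=e_i$ show that $[V]_j=0$ whenever $z_j=0$. Hence $V=Z^{1/2}U$, where we take $[U]_j=0$ whenever $z_j=0$. Put $G=U^\top U$. The constraints and $z\le1$ give

$$
y^\top Gy\le\|y\|_2^2\quad(y\in\mathcal Y),\qquad\|V\|_F^2\le\operatorname{Tr}G\le r.\tag{2}
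$$

In particular, $\operatorname{def}(V)\ge0$.

*Step 1: a fractional support gains nothing.* The matrices $Z^{1/2}AZ^{1/2}$ and $A^{1/2}ZA^{1/2}$ have the same eigenvalues. The function $z\mapsto\Lambda_r(A^{1/2}ZA^{1/2})$ is convex, so its maximum over $\mathcal Z$ is attained at a vertex. A vertex is the indicator of a $k$-set $S$, where the function equals $\Lambda_r(A_{S,S})$. Therefore $\Lambda_r(Z^{1/2}AZ^{1/2})\le\mathrm{opt}^{\mathcal F}$.

There is an orthogonal projector $\Pi$ of rank $r$ with $UU^\top\preceq\lambda_{\max}(G)\Pi$. Since $A\succeq 0$, it follows that

$$
\operatorname{Tr}(V^\top AV)=\operatorname{Tr}(Z^{1/2}AZ^{1/2}UU^\top)\le\lambda_{\max}(G)\,\mathrm{opt}^{\mathcal F}.\tag{3}
$$

*Step 2: bounding $\lambda_{\max}(G)$.* Let $H=I_r-G$. By (2), $y^\top Hy\ge0$ for $y\in\mathcal Y_0$, and $H_{ii}\ge0$. Let $x$ be a unit vector and let $y$ be uniform on $\mathcal Y_0$. By four-wise independence, $\mathbb E[y_{i_1}y_{i_2}y_{i_3}y_{i_4}]$ is 1 if the indices can be split into two equal pairs, and is 0 otherwise. Hence

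$$
0\le\mathbb E\big[(x^\top y)^2\,y^\top Hy\big]=\operatorname{Tr}H+2x^\top Hx-2\sum_ix_i^2H_{ii}\le\operatorname{Tr}H+2x^\top Hx .
$$

This gives

$$\lambda_{\max}(G)\le1+\tfrac12(r-\operatorname{Tr}G).$$

Using $\operatorname{Tr}G\ge\|V\|_F^2$, we get $\lambda_{\max}(G)\le1+\operatorname{def}(V)/2$. Using $\operatorname{Tr}G\ge\lambda_{\max}(G)$, we get $\lambda_{\max}(G)\le(r+2)/3$. Substituting these into (3) finishes the proof. ∎

**Proof of Theorem 1.** The shifted objective equals $\operatorname{Tr}(V^\top AV)-\mu\operatorname{def}(V)$. It agrees with the original objective on $\mathcal F\subseteq\mathcal C^*$, which gives the lower bound.

For $V\in\mathcal C^*$, let $t=\min\{\operatorname{def}(V)/2,(r-1)/3\}\ge0$. By Proposition 2.1, the shifted objective is at most

$$
(1+t)\,\mathrm{opt}^{\mathcal F}-2\mu t=\mathrm{opt}^{\mathcal F}+t\,(\mathrm{opt}^{\mathcal F}-2\mu).
$$

This gives the upper bound. Finally, $\mathrm{opt}^{\mathcal F}\le\max_{|S|=k}\operatorname{Tr}A_{S,S}=2\mu^*$, so the bound is exact at $\mu^*$. ∎

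**Proof of Proposition 2.2.** Every $V\in\mathcal F$ has $k$-sparse unit columns, so it satisfies $|a_j^\top v_i|\le\theta_j$. On $[-\theta_j,\theta_j]$ we have $g^2\le\psi_j(g)\le g^2+\theta_j^2/(4N^2)$. Also,

$$\sum_{j,i}(\lambda_j+\mu^*)(a_j^\top v_i)^2=\operatorname{Tr}(V^\top(A+\mu^*I_d)V).$$

The first two inequalities now follow from Theorem 1.

Coordinate vectors show that $\mathrm{opt}^{\mathcal F}$ is at least the sum of the $r$ largest diagonal entries of $A$. Therefore $r\operatorname{Tr}A\le d\cdot\mathrm{opt}^{\mathcal F}$ and $2r\mu^*\le k\cdot\mathrm{opt}^{\mathcal F}$. Since $\theta_j\le1$,

$$r\sum_j(\lambda_j+\mu^*)\theta_j^2\le\Big(d+\frac{dk}2\Big)\mathrm{opt}^{\mathcal F}\le\frac{3dk}2\,\mathrm{opt}^{\mathcal F}.\qquad∎$$

### B. Proofs for Section 2.3

We first transfer the error bound to the base polytope.

**Lemma B.1.** We have $\mathcal F\subseteq\mathcal P$. Every $V\in\mathcal P$ satisfies

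$$\operatorname{Tr}(V^\top AV)\le\Big(1+\frac{kr}B+\frac{\operatorname{def}(V)}2\Big)\mathrm{opt}^{\mathcal F}.$$

*Proof.* For $V\in\mathcal F$, use the witness from Proposition 2.1. The constraints hold because $|V_{ji}|\le1$ and $x^2\ge2\tau x-\tau^2$.

Let $V\in\mathcal P$ with witness $(z,w)$. If $z_j=0$, then $[V]_j=0$. If $z_j>0$, put $x=[Vy]_j$. Then $|x/z_j|\le r$, so some admissible $\tau$ is within $1/(2B)$ of $x/z_j$. For this $\tau$,

$$
w_{j,y}\ge\frac{x^2}{z_j}-z_j\Big(\frac x{z_j}-\tau\Big)^2\ge\frac{x^2}{z_j}-\frac{z_j}{4B^2}.
$$

Put $\delta=k/(4B^2)$. Summing over $j$ and using $\|y\|_2\ge1$ gives

$$\sum_{j:\,z_j>0}[Vy]_j^2/z_j\le(1+\delta)\|y\|_2^2.$$

Hence $V/\sqrt{1+\delta}\in\mathcal C^*$, and Proposition 2.1 gives

$$
\operatorname{Tr}(V^\top AV)\le\Big(1+\delta\Big(1+\frac r2\Big)+\frac{\operatorname{def}(V)}2\Big)\mathrm{opt}^{\mathcal F}.
$$

Finally, $\delta(1+r/2)\le kr/B$. ∎

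**Lemma B.2.** For every $V\in\mathcal F$ there is $W\in\mathcal D$ with $WW^\top=VV^\top$.

*Proof.* Choose distinct rows $j_1,\dots,j_k$ that include all nonzero rows of $V$. Round $V_{j_a,i}$ toward zero to a multiple $t_{a,i}$ of $1/B$. Give the cell $c=(a,i)$ the label $\omega_c=(j_a,t_{a,i})$.

By interpolation on $\{0,\dots,m-1\}^m$, there is a polynomial $f:\mathbb F_q^m\to\mathbb F_q$, of degree less than $m$ in each variable, with $f(u(c,\beta))=\mathrm{bit}_\beta(\omega_c)$ for all $c,\beta$. Let $\sigma_c$, $p_u$, $\pi_{c,u}$ and $\nu_{c,\ell}$ be the point masses at $\omega_c$, $f(u)$, $(\omega_c,f(u))$ and $(\omega_c,f|_\ell)$, respectively. Then (L1)–(L3) hold.

Set $Y_{u,s}=p_u(s)V$. The block constraints are trivial when $s\ne f(u)$. When $s=f(u)$:

- (B1) holds by Lemma B.1.
- (B2) holds because at most $kr$ entries were rounded, each by at most $1/B$.
- (B3) holds because $\|V\|_F^2=r$ and $0\le V_{j_a,i}^2-t_{a,i}^2\le2/B$.
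- (B4) holds because the $j_a$ are distinct.

For each $u$, one block equals $V$ and the others vanish. So $WW^\top=q^{-m}\sum_uVV^\top=VV^\top$. ∎

For the next three lemmas, fix an arbitrary solution of (L1)–(L3) and (B1)–(B4). Write $\mathbb E_u$ for the uniform average over $\mathbb F_q^m$. The first lemma shows that the distance of the code survives the relaxation.

**Lemma B.3.** For every cell $c$ and all labels $\omega\ne\omega'$,

$$
\mathbb E_u\sum_s\pi_{c,u}(\omega,s)\,\pi_{c,u}(\omega',s)\le\frac{m^2}q\,\sigma_c(\omega)\,\sigma_c(\omega').
$$

*Proof.* By (L1), we may assume $\sigma_c(\omega)\sigma_c(\omega')>0$. Define

$$
D(u):=1-\sum_s\frac{\pi_{c,u}(\omega,s)}{\sigma_c(\omega)}\cdot\frac{\pi_{c,u}(\omega',s)}{\sigma_c(\omega')}.
$$

Choose a bit $\beta$ at which the two labels differ, and put $u_0=u(c,\beta)$. By (L3), $D(u_0)=1$.

Fix a line $\ell$. By (L1) and (L2), both $\nu_{c,\ell}(\omega,\cdot)/\sigma_c(\omega)$ and $\nu_{c,\ell}(\omega',\cdot)/\sigma_c(\omega')$ are probability distributions on $R_\ell$. Draw $g$ and $g'$ independently from them. By (L2), $D(v)=\Pr[g(v)\ne g'(v)]$ for every $v\in\ell$. Distinct members of $R_\ell$ agree on at most $m-1$ points. Hence, for every $u\in\ell$,

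$$
\frac1q\sum_{v\in\ell}D(v)\ge\Big(1-\frac mq\Big)\Pr[g\ne g']\ge\Big(1-\frac mq\Big)D(u).\tag{4}
$$

For $0\le i\le m$, let $E_i$ be the set of points that agree with $u_0$ in coordinates $i+1,\dots,m$. Thus $E_0=\{u_0\}$ and $E_m=\mathbb F_q^m$. The lines in direction $i$ through the points of $E_{i-1}$ partition $E_i$, and each contains exactly one point of $E_{i-1}$. By (4), the average of $D$ on $E_i$ is at least $1-m/q$ times its average on $E_{i-1}$. Therefore

$$\mathbb E_uD(u)\ge(1-m/q)^m\ge1-m^2/q.\qquad∎$$

For $(u,s)$ with $p_u(s)>0$, put $V_{u,s}:=Y_{u,s}/p_u(s)\in\mathcal P$. Let $X_c$ be the random vector $X(\omega)$, with $\omega$ drawn from $\pi_{c,u}(\cdot,s)/p_u(s)$. Define the total variance of the block by

$$
\operatorname{var}(u,s):=\sum_c\big(\mathbb E\|X_c\|_2^2-\|\mathbb EX_c\|_2^2\big).
$$

This uses only the distribution of each cell separately. In the sums over $s$ below, terms with $p_u(s)=0$ are omitted.

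**Lemma B.4.** $\ \mathbb E_u\sum_sp_u(s)^2\operatorname{var}(u,s)\le\epsilon/2$.

*Proof.* For independent copies $X,X'$ of a random vector, $\mathbb E\|X\|_2^2-\|\mathbb EX\|_2^2=\frac12\mathbb E\|X-X'\|_2^2$. Hence

$$
p_u(s)^2\operatorname{var}(u,s)=\frac12\sum_c\sum_{\omega\ne\omega'}\|X(\omega)-X(\omega')\|_2^2\,\pi_{c,u}(\omega,s)\,\pi_{c,u}(\omega',s).
$$

Sum over $s$ and average over $u$. By Lemma B.3, and then the same identity applied to $\sigma_c$, the result is at most

$$
\frac{m^2}q\cdot\frac12\sum_c\sum_{\omega,\omega'}\|X(\omega)-X(\omega')\|_2^2\,\sigma_c(\omega)\sigma_c(\omega')\le\frac{m^2}q\sum_{c,\omega}\|X(\omega)\|_2^2\,\sigma_c(\omega).
$$

Summing (B3) over $s$ shows that the last sum is at most $r$. Finally, $m^2r/q\le\epsilon/2$. ∎

**Lemma B.5.** If $p_u(s)>0$, then $\operatorname{def}(V_{u,s})\le2\operatorname{var}(u,s)+4kr/B$.

*Proof.* Write $V=V_{u,s}$ and $M=M_{u,s}/p_u(s)$. Fix an entry $(j,i)$. For $a\in[k]$, let $x_a$ and $h_a$ be the first and second moments of $[X_{(a,i)}]_j$. Let $\rho_a$ be the probability that the label of the cell $(a,i)$ has row $j$.

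Then $M_{ji}=\sum_ax_a$, and $\sum_a\rho_a\le1$ by (B4). Since $|x_a|\le\rho_a$, we have $|M_{ji}|\le1$. By Cauchy–Schwarz, $x_a^2\le\rho_ah_a$.

Indices with $\rho_a=0$ have $x_a=h_a=0$, and we discard them. For the others,

$$2|x_ax_{a'}|\le x_a^2\frac{\rho_{a'}}{\rho_a}+x_{a'}^2\frac{\rho_a}{\rho_{a'}}.$$

Summing over ordered pairs gives

$$
\sum_{a\ne a'}|x_ax_{a'}|\le\sum_ax_a^2\,\frac{1-\rho_a}{\rho_a}\le\sum_a(h_a-x_a^2).
$$

It follows that

$$M_{ji}^2\ge\sum_ax_a^2-\sum_a(h_a-x_a^2)=\sum_ah_a-2\sum_a(h_a-x_a^2).$$

Summing over $(j,i)$ and using (B3), we obtain

$$
\|M\|_F^2\ge\sum_c\mathbb E\|X_c\|_2^2-2\operatorname{var}(u,s)\ge r-\frac{2kr}B-2\operatorname{var}(u,s).
$$

Finally, (B2) and $|M_{ji}|\le1$ give

$$\|V\|_F^2\ge\|M\|_F^2+2\langle M,V-M\rangle\ge\|M\|_F^2-\frac{2kr}B.$$

The last two displays prove the lemma. ∎

**Proof of Theorem 2.** Lemma B.2 gives property 2, and hence $\mathrm{opt}^{\mathcal F}\le\mathrm{opt}^{\mathcal D}$.

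For the upper bound, let $W\in\mathcal D$. Then

$$
\begin{aligned}
\operatorname{Tr}(W^\top AW)&=\mathbb E_u\sum_sp_u(s)^2\operatorname{Tr}(V_{u,s}^\top AV_{u,s})\\
&\le\mathrm{opt}^{\mathcal F}\cdot\mathbb E_u\sum_sp_u(s)^2\Big(1+\frac{3kr}B+\operatorname{var}(u,s)\Big)\\
&\le\Big(1+\frac{3kr}B+\frac\epsilon2\Big)\mathrm{opt}^{\mathcal F}\ \le\ (1+\epsilon)\,\mathrm{opt}^{\mathcal F}.
\end{aligned}
$$

The first inequality uses Lemmas B.1 and B.5. The second uses Lemma B.4 and $\sum_sp_u(s)^2\le1$. The third uses the choice of $B$.

It remains to bound the size. Since $\epsilon\ge1/d$, both $B$ and $|\Omega|$ are $d^{O(1)}$, and $b=O(\log d)$. There are $mq^{m-1}$ lines, each with $q^m$ functions. There are $q^{m+1}$ blocks, each with a description of size $d^{O(1)}$. The total size is therefore $d^{O(1)}q^{2m}$.

By Bertrand's postulate, $q\le4m^2r/\epsilon\le m^4r/\epsilon$. Hence

$$q^{2m}\le(m^m)^8(r/\epsilon)^{2m}.$$

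If $m\ge4$, minimality gives $(m-2)^{m-2}<krb$. In that case $m\le(m-2)^2$ and $m\le2(m-2)$, so $m^m\le(krb)^4$. Thus $m^m=d^{O(1)}$ in all cases. Since $krb=O(K^2)$, we also get $m=O(\log K/\log\log K)$. This proves property 1. ∎

**Proof of Corollary 2.1.** For (a), note that $K=d^{O(1)}$, so $(1/\epsilon)^{O(\log K)}=d^{O(\log(1/\epsilon))}$. Also,

$$\log K\le\log k+\log\log d+5,\qquad \log r\cdot\log\log d\le(\log r)^2+(\log\log d)^2.$$

Together with $r\le k$, these give $r^{O(\log K)}\le d^{O(1)}k^{O(\log r)}$.

For (b), take $\epsilon=r/(\log d)^T$, which lies in $[1/d,r]$ for large $d$. Since $\log K/\log\log K=O(\log d/\log\log d)$, the size is $d^{O(T)}$. ∎

### C. Proof of Proposition 2.3

(a) Let $x$ be a unit vector with $n=rk/4\ge k$ equal nonzero entries, and put $A=xx^\top$. Then $\mathrm{opt}^{\mathcal F}=k/n=4/r$.

Let the columns of $V$ be $x$ and $r-1$ distinct coordinate vectors outside the support of $x$. These columns are orthonormal. The row norms are at most 1, and their sum is $\sqrt{rk}/2+r-1\le\sqrt{rk}$, because $k\ge4r$. So $V\in\mathcal C'$. Since $\operatorname{def}(V)=0$, its shifted objective value is 1 for every $\mu$.

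(b) Let $\mathcal S_r$ be the set of $r\times r$ positive semidefinite matrices of trace one. Fawzi (2021; Theorem 2 of the arXiv version) proves the following. Every polytope that contains $\mathcal S_r$ and has at most twice its Gaussian width has extension complexity at least $\exp(cr^{1/3})$, for an absolute constant $c>0$.

Let $\mathcal R$ be the projection of $\mathcal Q$ onto the first $r$ rows. It contains all orthogonal matrices, and hence the unit ball of the operator norm. Taking $A=xx^\top$, for unit vectors $x$ supported on these rows, shows that every member of $\mathcal R$ has operator norm at most $\sqrt2$.

Let $\mathcal B$ be the unit ball of the nuclear norm. By polarity, $\mathcal B\subseteq\sqrt2\,\mathcal R^\circ\subseteq\sqrt2\,\mathcal B$. Let $\mathcal R'$ be the polytope of symmetric trace-one matrices in $\sqrt2\,\mathcal R^\circ$. Then $\mathcal S_r\subseteq\mathcal R'\subseteq\sqrt2\,\mathcal B$.

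Let $\Gamma$ be a standard Gaussian symmetric matrix. The width of $\mathcal S_r$ is $\mathbb E\lambda_{\max}(\Gamma)$, and the width of $\mathcal R'$ is at most $\sqrt2\,\mathbb E\|\Gamma\|_{\mathrm{op}}$. Both expectations are $(1+o(1))\sqrt{2r}$, so Fawzi's theorem applies to $\mathcal R'$ for large $r$.

Projections, scalings and affine sections do not increase extension complexity. Neither does polarity, for polytopes with the origin in their interior. The lower bound therefore holds for $\mathcal Q$. ∎
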